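# The Price of a Dominant Response: Exact Worst-Case Error of General Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Preference Model (GPM) compares responses through a skew-symmetric form on $\mathbb R^{2d}$. Huang et al. (2026) argue that it cannot always place a dominant response above a cycle, and their Hybrid Reward-Cyclic (HRC) model adds a scalar head for this purpose. We determine how large the defect can be. Take weighted comparisons that a GPM of dimension $2d$ orders without error. Add one response that must beat all others, and allow every response to be re-embedded in the same dimension. The worst-case error on the original comparisons is exactly $1/4$ for every $d\ge2$, and $1/3$ for $d=1$. If the comparisons of the new response instead carry weight $w$ and may be violated, the worst-case total error is exactly $\min\{w/2,(1-w)/4\}$ for $d\ge2$, while HRC of dimension $2d+1$ makes no error. We also show that, on comparisons realizable by a GPM of dimension $2d+2\ge4$, this HRC model has worst-case error $1/2$ with its unit-norm constraint and $1/4$ without it. All results concern the signs of scores, and worst cases are suprema over finite instances. Our instances come within $\varepsilon$ of these values using $(2d/\varepsilon)^{O(d^2)}$ responses. Except for the $1/3$ bound, they put their weight on near-ties.

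## 1 Introduction

A scalar reward can only express transitive preferences. GPM (Zhang et al., 2025) removes this restriction by embedding each response in $d$ planes and adding up signed areas. Preference data may also contain a response that beats every other one. Such a *dominant* response is the unique Nash equilibrium of the preference game, so it is what game-theoretic alignment (Munos et al., 2024) is meant to find.

Huang et al. (2026) motivate HRC by the conflict between these two features. Their Theorem 4.7 states that in every dimension some cycle cannot be represented together with a dominant response. The proof fixes an embedding of the cycle and shows that no further vector beats all of its members. However, the score matrix of that cycle has rank two, and after re-embedding it admits a dominant response whenever $d\ge2$. The theorem also does not say how many comparisons are lost.

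We ask for the strongest version of this statement: **if a GPM may re-embed every response, what fraction of the comparisons can a single dominant response cost?** One might expect the cost to vanish as $d$ grows, since one vector is being added to a large space. In fact the cost is the same for all $d\ge2$.

Our contributions are:

- **A repair that keeps three quarters.** For $d\ge2$, any tournament represented by a GPM yields four GPMs of the same dimension with a dominant response. Each original pair is ordered correctly by exactly three of them (Theorem 4.2).
- **A matching lower bound.** For every $d\ge2$, there are cyclic comparisons that a GPM of dimension $2d$ fits exactly, but on which dominance forces error $1/4-\varepsilon$. The bound degrades linearly under partial dominance (Theorem 4.4). This gives the largest possible advantage of HRC over GPM on such data, for every weight on the dominant response (Theorem 4.6).
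- **The effect of normalization.** On data realizable with one more plane, HRC with $d\ge1$ planes can be at chance level. Removing its unit-norm constraint guarantees accuracy $3/4$, and no larger guarantee holds (Theorem 5.1).

## 2 Related Work

### 2.1 Skew-Symmetric Preference Models

Skew-symmetric bilinear preferences go back to Fishburn (1982). Low-dimensional versions appear in models of matchups and games (Chen & Joachims, 2016; Balduzzi et al., 2019) and in language model alignment (Zhang et al., 2025; Umer et al., 2026).

The closest earlier work is that of Rajkumar et al. (2021). They show that no fixed dimension represents every tournament, and that representability survives reversing all edges across a cut. They also observe that such a reversal can make any vertex dominant. Applied to a minimal non-representable tournament, these facts give, in each dimension, a representable tournament that cannot be given a dominant vertex. For $d=1$ they identify the three-cycle as the obstruction. This argument forces one wrong pair, and gives no error bound that stays positive as $d$ grows. Our repair uses their cut reversals.

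### 2.2 Sign-Rank with Errors

The least dimension needed to reproduce a sign matrix is its sign-rank (Forster, 2002). Variants that allow errors were studied by Alman & Williams (2017), Kamath et al. (2020) and Chornomaz et al. (2025). Bindua et al. (2026) prove an $\Omega(\sqrt{d/\log d})$ lower bound on the approximate sign-rank of $d$-dimensional halfspaces. Our question depends on a single dimension, so we prove the estimate we need directly (Lemma 4.5).

The ingredients of that proof are established ones. Hatami et al. (2020) use Fourier analysis of near-ties to bound the discrepancy of low-dimensional halfspaces. Packing and chaining are standard in geometric discrepancy (Haussler, 1995; Matoušek, 1999).

## 3 Preliminaries

### 3.1 Preference Models

Fix a prompt and a finite set $C$ of responses. On $\mathbb R^{2d}$, write
$$\omega(p,q)=\sum_{l=1}^d(p_{2l-1}q_{2l}-p_{2l}q_{2l-1})=p^\top Jq .$$

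A **GPM with $d$ planes** has score $s(x,y)=p_x^\top Wp_y$, where $p_x\in\mathbb R^{2d}$ and $W$ is skew-symmetric. Every such $W$ equals $P^\top JP$ for some $P$, so we may take $s(x,y)=\omega(p_x,p_y)$. Scaling nonzero embeddings to unit length does not change any sign.

An **HRC model with $d$ planes** has score
$$h(x,y)=r_x-r_y+v_x^\top Wv_y,\qquad r_x\in\mathbb R,\quad v_x\in\mathbb R^{2d}.$$
We call it *normalized* if every $v_x$ is a unit vector, as in Huang et al. (2026). We call it *unnormalized* if no constraint is imposed, in which case we may again take $W=J$. The case $d=0$ is the model of Bradley & Terry (1952).

An arbitrary $W$ covers every prompt-dependent gate. Reward clipping can be satisfied by scaling $r$ and $W$ together. Embeddings are chosen freely, so our lower bounds apply to any network that produces them.

### 3.2 Comparison Data

A *comparison distribution* $\mu$ is a distribution on ordered pairs of distinct responses, with the winner first. The error of a score $s$ is
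$$\operatorname{err}_\mu(s)=\Pr_{(x,y)\sim\mu}[s(x,y)\le0].$$
We call $\mu$ *$d$-realizable* if some GPM with $d$ planes has error zero. A small generic perturbation then removes all ties, so $\mu$ is consistent with a tournament represented by such a GPM.

Let $A^*\notin C$ be a new response. It is *dominant* under $s$ if $s(A^*,y)>0$ for all $y\in C$. For a distribution $\nu$ on $C$, put
$$\operatorname{err}^*_\nu(s)=\Pr_{y\sim\nu}[s(A^*,y)\le0].$$

**Definition 3.1 (Price of Dominance).** Let
$$\mathsf P(d)=\sup_{C,\mu}\ \min_s\ \operatorname{err}_\mu(s).$$
The supremum is over finite $C$ and $d$-realizable $\mu$. The minimum is over GPMs with $d$ planes on $C\cup\{A^*\}$ under which $A^*$ is dominant.

## 4 The Price of Dominance

### 4.1 Dominance and the Reward Head

If $p_x=\beta_x(r_x,1,v_x)$ with $v_x\in\mathbb R^{2d-2}$, then
$$\omega(p_x,p_y)=\beta_x\beta_y\big(r_x-r_y+\omega(v_x,v_y)\big).\tag{1}$$
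Huang et al. use the case $\beta_x=1$ to view HRC as a constrained GPM. For signs, the constraint is exactly the presence of a dominant response.

**Proposition 4.1.** *Let $d\ge1$. The sign patterns on $C$ of GPMs with $d$ planes under which $A^*$ is dominant are exactly those of unnormalized HRC models with $d-1$ planes.*

The proof is in Appendix B.1.

### 4.2 Preserving Three Quarters of the Comparisons

**Theorem 4.2.** *Let $T$ be a tournament on $C$ represented by a GPM with $d$ planes.*

- *If $d\ge2$, there are four GPMs with $d$ planes, each making $A^*$ dominant, such that every pair in $C$ is ordered as in $T$ by exactly three of them.*
- *If $d=1$, there are three such GPMs, and every pair is ordered as in $T$ by exactly two of them.*

The construction (Appendix B.2) splits $C$ by the sign of $\beta_x$ in (1). Two models preserve all pairs within the parts and disagree on every pair across them. The other two preserve all pairs across the parts and disagree on every pair within them. The models do not depend on $\mu$.

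Further levels of a hierarchy cost nothing more.

**Corollary 4.3.** *Let $d\ge2$, and let $C_1,\dots,C_m$ be disjoint sets carrying $d$-realizable distributions $\mu_1,\dots,\mu_m$. A single GPM with $d$ planes ranks all of $C_i$ above all of $C_j$ whenever $i<j$, and has error at most $1/4$ on every $\mu_i$.*

### 4.3 Cycles That Lose One Quarter

**Theorem 4.4.** *Let $d\ge2$ and $0<\varepsilon\le1/2$. There are a set $C$ of $(2d/\varepsilon)^{O(d^2)}$ responses and distributions $\mu,\nu$ with the following properties.*

1. *The distribution $\mu$ is consistent with a tournament on $C$ that has a Hamiltonian cycle and is represented by a GPM with $d$ planes.*
2. *Every GPM $s$ with $d$ planes on $C\cup\{A^*\}$ satisfies*
$$\operatorname{err}_\mu(s)+\tfrac12\operatorname{err}^*_\nu(s)\ \ge\ \tfrac14-\varepsilon .$$

The instance gives certain responses $y$ a *twin* $\bar y$, whose result against every other response is the opposite of that of $y$. Suppose a model ranks $A^*$ above both twins. Then a positively weighted difference of their embeddings lies in a fixed hyperplane. Whenever the model orders both $(x,y)$ and $(x,\bar y)$ correctly, this difference also orders $(x,y)$ correctly.

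We choose comparisons on which vectors from a hyperplane do essentially no better than guessing. About half of the twin comparisons must then contain an error, which accounts for a quarter of the weight.

To state the required estimate, define a *$t$-parameter family* on a finite set $X$ to be a set of functions
$$\{x\mapsto\operatorname{sgn}P_x(\theta):\theta\in\mathbb R^t\},$$
where each $P_x$ is a real polynomial of degree at most three.

**Lemma 4.5.** *Let $k\ge1$ and $0<\varepsilon\le1/2$. There exist*

- *disjoint sets $X,Y$, each of size between $2$ and $(2k/\varepsilon)^{O(k^2)}$,*
- *an unnormalized HRC score $h$ with $k$ planes that is nonzero on $X\times Y$, and*
- *a random pair $(x,y)\in X\times Y$,*

*such that, with $b=\operatorname{sgn}h(x,y)$, every $2k$-parameter family $\mathcal G$ on $X$ satisfies*
$$\mathbb E_y\max_{g\in\mathcal G}\big|\mathbb E[\,b\,g(x)\mid y\,]\big|\le\varepsilon .$$

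Lemma 4.5 and Theorem 4.4 are proved in Appendices B.3 and B.4.

### 4.4 The Largest Advantage of HRC on Dominant-Plus-Cycle Data

**Theorem 4.6.** *We have $\mathsf P(1)=1/3$, and $\mathsf P(d)=1/4$ for every $d\ge2$. Moreover, for $d\ge2$ and $0\le w\le1$,*
$$\sup_{C,\mu,\nu}\ \min_s\ \Big[(1-w)\operatorname{err}_\mu(s)+w\operatorname{err}^*_\nu(s)\Big]=\min\Big\{\frac w2,\frac{1-w}4\Big\}.$$
*Here $\mu$ ranges over $d$-realizable distributions and $s$ over all GPMs with $d$ planes. On each of these instances, a normalized HRC model with $d$ planes has error zero.*

The proof is in Appendix B.5. On such data, the scalar head can therefore be worth up to $1/6$ in optimal accuracy, approached at $w=1/3$, and never more. In the synthetic task of Huang et al., half of the pairs involve the dominant response. At that weight the worst-case value is $1/8$ for $d\ge2$.

## 5 The Role of the Unit-Norm Constraint

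HRC with $d$ planes is one coordinate short of a GPM with $d+1$ planes. How well it can imitate that GPM depends on normalization.

**Theorem 5.1.** *Let $d\ge1$. The supremum, over $(d+1)$-realizable $\mu$, of the least error of an HRC model with $d$ planes is $1/4$ for unnormalized models and $1/2$ for normalized models. Both values are approached within $\varepsilon\in(0,1/2]$ on $(2d/\varepsilon)^{O(d^2)}$ responses.*

The proof is in Appendix B.6. Huang et al. introduce the unit norm in support of a zero-mean condition on the embeddings. Theorem 5.1 shows that it has a worst-case cost in expressiveness.

## 6 Conclusion

For every $d\ge2$, adding a dominant response to comparisons that a GPM fits exactly can cost one quarter of them, and no more. This strengthens the limitation stated by Huang et al. to an optimal bound that allows arbitrary re-embedding.

The results do not address cross-entropy or training speed. The hard instances are large, weighted and concentrated on near-ties. We leave open whether the same constant can be approached with a number of responses polynomial in $d$, and what the price is when all pairs have equal weight.

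## Impact Statement

This work is theoretical. Its worst-case bounds may inform the design of preference models, but they are not estimates of error on human data.

## References

- Alman, J. and Williams, R. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- Alon, N. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.
- Balduzzi, D. et al. Open-ended learning in symmetric zero-sum games. *ICML*, 2019.
- Bindua, R., Hatami, H., Karimi, H., and Robere, R. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- Bradley, R. A. and Terry, M. E. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.
- Camion, P. Chemins et circuits hamiltoniens des graphes complets. *C. R. Acad. Sci. Paris*, 1959.
- Chen, S. and Joachims, T. Modeling intransitivity in matchup and comparison data. *WSDM*, 2016.
- Chornomaz, B., Moran, S., and Waknine, T. On reductions and representations of learning problems in Euclidean spaces. *STOC*, 2025.
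- Fishburn, P. C. Nontransitive measurable utility. *J. Math. Psychol.*, 1982.
- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Hatami, H., Hosseini, K., and Lovett, S. Sign rank vs discrepancy. *CCC*, 2020.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- Huang, Y., Li, X., Zhao, K., and Li, J. Transitivity meets cyclicity: Explicit preference decomposition for dynamic large language model alignment. arXiv:2605.17342, 2026.
- Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- Matoušek, J. *Geometric Discrepancy*. Springer, 1999.
- Munos, R. et al. Nash learning from human feedback. *ICML*, 2024.
- Rajkumar, A., Veerathu, V., and Mir, A. B. A theory of tournament representations. arXiv:2110.05188, 2021.
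- Umer, M. et al. General preference reinforcement learning. arXiv:2605.18721, 2026.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Zhang, Y. et al. Beyond Bradley–Terry models: A general preference model for language model alignment. *ICML*, 2025.

## Appendix A: Illustration of the Obstruction

Four vectors at right angles in one plane give the cycle $x\succ y\succ\bar x\succ\bar y\succ x$. Opposite vectors are twins. With one plane, a dominant response confines all four vectors to an open half-plane. The model then ranks them and must lose at least one of the four comparisons.

A second plane repairs this square. The lower bound therefore needs comparisons that already use every available dimension. In our instance the preferences of $y$ depend, to high precision, on $2d-1$ real numbers. The direction of a vector in a hyperplane of $\mathbb R^{2d}$ supplies only $2d-2$. Lemma 4.5 turns this count into a correlation bound.

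## Appendix B: The Proofs of Theorems

### B.1 Proof of Proposition 4.1

Given an HRC model with $W=J$, put $p_x=(r_x,1,v_x)$ and $p_{A^*}=e_1$. By (1), this GPM has the same scores on $C$, and $\omega(p_{A^*},p_x)=1$ for all $x\in C$.

Conversely, suppose $A^*$ is dominant under a GPM. Then $p_{A^*}\ne0$. Linear maps preserving $\omega$ act transitively on nonzero vectors, so we may assume $p_{A^*}=e_1$. The second coordinate of $p_x$ is then $\beta_x=\omega(e_1,p_x)>0$. Write $p_x=\beta_x(r_x,1,v_x)$ and apply (1). ∎

### B.2 Proof of Theorem 4.2 and Corollary 4.3

By Proposition 4.1, it suffices to construct unnormalized HRC models with $d-1$ planes.

**Step 1: Splitting the responses.** Perturb a representation of $T$ so that $p_x=\beta_x(r_x,1,v_x)$ with $\beta_x\neq0$. When $d\ge2$, arrange also that the $v_x$ are distinct. Put
$$\sigma_x=\operatorname{sgn}\beta_x,\qquad C_\pm=\{x:\sigma_x=\pm1\},\qquad h(x,y)=r_x-r_y+\omega(v_x,v_y).$$
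By (1), $T$ has the signs of $h$ within each part and the signs of $-h$ across the parts. Let $M$ be large.

**Step 2: Two models that are correct within the parts.** For each choice of sign, use the parameters $(r_x\pm M\sigma_x,\ v_x)$. Within a part the score is $h$. For $x\in C_+$ and $y\in C_-$ it is $h(x,y)\pm2M$, so exactly one of the two models orders that pair correctly.

**Step 3: Two models that are correct across the parts.** Let $d\ge2$. Choose $e$ with $\omega(v_x-v_y,e)\ne0$ for all distinct $x,y$. For $m=\pm Me$, use the parameters
$$(-r_x,\ v_x+m)\quad\text{on }C_+,\qquad\qquad(-r_x+\omega(v_x,m),\ -v_x)\quad\text{on }C_-.$$
For $x\in C_+$ and $y\in C_-$, the score is
$$-r_x+r_y-\omega(v_y,m)-\omega(v_x,v_y)-\omega(m,v_y)=-h(x,y),$$
which has the correct sign. For $x,y$ in the same part, whichever part it is, the score is
$$-(r_x-r_y)+\omega(v_x,v_y)+\omega(v_x-v_y,m).$$
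The last term dominates for large $M$, so exactly one of the two models orders that pair correctly.

Every pair is thus ordered correctly by exactly three of the four models.

**Step 4: One plane.** If $d=1$, replace Step 3 by the single model with rewards $-r_x$. It is correct across the parts and wrong within them. Every pair is then ordered correctly by exactly two of the three models.

**Hierarchies.** For each $i$, one of the four HRC models on $C_i$ has error at most $1/4$ on $\mu_i$. Subtract $iM'$ from its rewards. For large $M'$, the union of these models ranks $C_i$ above $C_j$ whenever $i<j$, and scores within each $C_i$ are unchanged. Lifting it by (1) with all $\beta_x=1$ proves Corollary 4.3. ∎

### B.3 Proof of Lemma 4.5

We use Warren's theorem in the form that allows zero signs (Warren, 1968; Alon, 1995). For $N\ge t$, any $N$ real polynomials of degree at most $D$ in $t$ variables take at most $(8eDN/t)^t$ sign patterns in $\{-1,0,1\}^N$. All implicit constants below are absolute.

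**Step 1: Small nets.** Let $\mathcal G$ be a $t$-parameter family on a finite probability space, and let $0<\eta\le1$. We claim there is $\mathcal N\subseteq\mathcal G$ with
$$|\mathcal N|\le(1000t/\eta)^{t+1/4}\tag{2}$$
such that every $g\in\mathcal G$ agrees with some member of $\mathcal N$ outside a set of probability at most $\eta$.

Take a maximal subset $\mathcal N$ whose members pairwise disagree with probability greater than $\eta$. Maximality gives the approximation property. Put $M=|\mathcal N|$ and draw $N=\max\{t,\lceil2\ln M/\eta\rceil\}$ independent points. A given pair of members agrees on all of them with probability at most $M^{-2}$. Hence some sample distinguishes all members, and $M\le(24eN/t)^t$.

Put $z=M^{1/t}$ and $\kappa=1/(4t+1)$. Since $\ln z\le z^\kappa/\kappa$,
$$z\le24e\Big(1+\frac{2\ln z}{\eta}\Big)\le\frac{72e\,z^\kappa}{\kappa\eta}\le\frac{1000t}{\eta}\,z^\kappa .$$
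As $t/(1-\kappa)=t+1/4$, this proves (2).

**Step 2: The distribution.** Let $V=[-a,a]^{2k}$ with $a=(2k)^{-1/2}$. This cube lies in the unit ball. Let $\lambda$ be its uniform probability measure, and put $\Omega=[-3,3]\times V$. Define
$$h\big((r,v),(r',v')\big)=r-r'+\omega(v,v').$$

Fix $0<\delta\le\varepsilon$, to be chosen in Step 4. Independently draw $v,v'\sim\lambda$, $r'$ uniform on $[-1,1]$, and $u$ uniform on $[-\delta,\delta]$. Set
$$\mathbf y=(r',v'),\qquad\mathbf x=(r'-\omega(v,v')+u,\ v).$$
Both points lie in $\Omega$, and $h(\mathbf x,\mathbf y)=u$.

Partition $\Omega$ into $(O(\sqrt k)/(\varepsilon\delta))^{2k+1}$ congruent boxes of diameter at most $\varepsilon\delta$. Let $X$ and $Y$ be disjoint copies of the set of boxes. Give each element of $X\cup Y$ a representative point in its box, chosen generically so that $h\ne0$ on $X\times Y$. Let $x$ and $y$ be the boxes containing $\mathbf x$ and $\mathbf y$.

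Passing to representatives changes $h$ by at most $4\varepsilon\delta$. Hence
$$\Pr[b\ne\operatorname{sgn}u]\le4\varepsilon.\tag{3}$$

Regard each function on $X$ as a function on $\mathbb R\times V$ that is constant on boxes and zero outside $\Omega$. For $\psi\in L^1(\mathbb R)$, define
$$K_\psi g(r',v')=\iint\psi\big(r-r'+\omega(v,v')\big)\,g(r,v)\,dr\,d\lambda(v).$$
With $\psi_0(u)=\operatorname{sgn}(u)\mathbf 1[|u|\le\delta]/(2\delta)$, we have
$$\mathbb E[\operatorname{sgn}(u)g(\mathbf x)\mid\mathbf y]=K_{\psi_0}g(\mathbf y).$$
Since $y$ is a function of $\mathbf y$, Jensen's inequality and (3) give
$$\mathbb E_y\max_{g\in\mathcal G}\big|\mathbb E[bg(x)\mid y]\big|\le8\varepsilon+\mathbb E\max_{g\in\mathcal G}|K_{\psi_0}g(\mathbf y)|.\tag{4}$$

**Step 3: Splitting the frequencies.** Write $\hat f(\xi)=\int f(s)e^{-i\xi s}\,ds$. Fix an even real Schwartz function $\phi$ with $0\le\hat\phi\le1$ and $\hat\phi=1$ on $[-1,1]$. Put
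$$L=\varepsilon/\delta,\qquad\phi_L(s)=L\phi(Ls),\qquad\psi_1=\psi_0*\phi_L,\qquad\psi_2=\psi_0-\psi_1 .$$

Because $\int\psi_0=0$ and $\|\psi_0\|_1=1$,
$$\|\psi_1\|_1\le\sup_{|u|\le\delta}\|\phi_L(\cdot-u)-\phi_L\|_1\le\delta L\|\phi'\|_1=O(\varepsilon).$$
Consequently,
$$|K_{\psi_1}g|=O(\varepsilon)\quad\text{everywhere, whenever }|g|\le1.\tag{5}$$

Next we bound $K_{\psi_2}$ on $L^2(dr\,d\lambda)$. Taking the Fourier transform in the first variable gives
$$\widehat{K_{\psi_2}g}(\xi,\cdot)=\hat\psi_2(-\xi)\,T_\xi\hat g(\xi,\cdot),\qquad T_\xi f(v')=\int e^{-i\xi\omega(v,v')}f(v)\,d\lambda(v).$$
The density of $\lambda$ is $\rho=(k/2)^k$. Thus $T_\xi f(v')$ is $\rho$ times the Fourier transform of $f\mathbf 1_V$ at $\xi Jv'$. Plancherel's theorem on $\mathbb R^{2k}$ yields
$$\|T_\xi\|_{L^2(\lambda)\to L^2(\lambda)}\le\rho\,(2\pi/|\xi|)^k=(\pi k/|\xi|)^k .$$
Also $|\hat\psi_2|\le1$, and $\hat\psi_2$ vanishes on $[-L,L]$. Plancherel's theorem in the first variable now gives
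$$\|K_{\psi_2}\|\le(\pi k\delta/\varepsilon)^k.\tag{6}$$

**Step 4: Two levels of approximation.** Apply Step 1 with $t=2k$ and the uniform measure on $X$. Take a net $\mathcal N_1$ at scale $\sqrt\delta$ and a net $\mathcal N_2$ at scale $\varepsilon\delta$. For each $f\in\mathcal N_2$, choose an approximant $f^\circ\in\mathcal N_1$. Put
$$\mathcal L=\mathcal N_1\cup\{f-f^\circ:f\in\mathcal N_2\}.$$
The set $\Omega$ has measure $6$ under $dr\,d\lambda$. Writing $\tau=2k+1/4$, we obtain from (2)
$$\sum_{f\in\mathcal L}\|f\|_2^2\le6|\mathcal N_1|+24\sqrt\delta\,|\mathcal N_2|\le30\,(2000k/\varepsilon)^\tau\,\delta^{1/4-2k}.\tag{7}$$
Here we used $\delta^{-\tau/2}\le\delta^{1/2-\tau}$.

Let $g\in\mathcal G$ have approximant $f\in\mathcal N_2$. Then, everywhere,
$$|K_{\psi_0}(g-f)|\le\frac1{2\delta}\cdot2\cdot6\varepsilon\delta=6\varepsilon .$$
Split $\psi_0=\psi_1+\psi_2$ and $f=f^\circ+(f-f^\circ)$. By (5),
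$$\max_{g\in\mathcal G}|K_{\psi_0}g|\le O(\varepsilon)+2\Big(\sum_{f\in\mathcal L}|K_{\psi_2}f|^2\Big)^{1/2}.$$
The law of $\mathbf y$ has density at most $1$ with respect to $dr\,d\lambda$. Cauchy–Schwarz, (6) and (7) therefore give
$$\mathbb E\max_{g\in\mathcal G}|K_{\psi_0}g(\mathbf y)|\le O(\varepsilon)+(2k/\varepsilon)^{O(k)}\,\delta^{1/8}.$$

Choose $\delta=(\varepsilon/2k)^{ck}$ for a sufficiently large absolute constant $c$. This choice does not depend on $\mathcal G$. The right side of (4) is then $O(\varepsilon)$, and the number of boxes is $(2k/\varepsilon)^{O(k^2)}$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

### B.4 Proof of Theorem 4.4

**Step 1: The instance.** Apply Lemma 4.5 with $k=d-1$. Let $\bar Y=\{\bar y:y\in Y\}$ be a new copy of $Y$, and put $C=X\cup Y\cup\bar Y$. Define
$$q_z=(r_z,1,v_z)\quad(z\in X\cup Y),\qquad q_{\bar y}=-q_y\quad(y\in Y).$$
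By (1), $\omega(q_x,q_y)=h(x,y)$ and $\omega(q_x,q_{\bar y})=-h(x,y)$.

Draw $(x,y)$ as in the lemma, and choose $y'$ uniformly from $\{y,\bar y\}$. Let $\mu$ be the law of the pair $\{x,y'\}$, oriented by the sign of $\omega(q_x,q_{y'})$. Let $\nu$ be the law of $y'$. By construction, $\mu$ is $d$-realizable.

**Step 2: A Hamiltonian cycle.** Perturb the vectors on $X\cup Y$ to remove all ties there, keeping $q_{\bar y}=-q_y$. Then make a much smaller perturbation to remove the ties between twins. We obtain a represented tournament consistent with $\mu$. In it, every response other than $y$ and $\bar y$ beats exactly one of these two.

Suppose $C$ splits into nonempty sets $P,Q$ such that all of $P$ beats all of $Q$. Twins cannot lie in the same set, since a member of the other set would beat both or neither. As $|Y|\ge2$, there are distinct $a,a'\in P$ whose twins lie in $Q$. Since $a$ beats the twin of $a'$, it loses to $a'$. By symmetry $a'$ loses to $a$, a contradiction.

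The tournament is therefore strongly connected. Every strongly connected tournament on at least three vertices has a Hamiltonian cycle (Camion, 1959).

**Step 3: Subtracting twins.** Let $s(z,z')=\omega(p_z,p_{z'})$ be any GPM with $d$ planes on $C\cup\{A^*\}$. Put $\ell(u)=\omega(p_{A^*},u)$. Call $y\in Y$ *covered* if $\ell(p_y)>0$ and $\ell(p_{\bar y})>0$. Let $\gamma$ be the probability that the random $y$ is covered. Then
$$\operatorname{err}^*_\nu(s)\ge(1-\gamma)/2.\tag{8}$$
If $\gamma=0$, we are done. Otherwise $\ell\ne0$, and $H=\ker\ell$ has dimension $2d-1=2k+1$.

For covered $y$, define
$$u_y=\frac{p_y}{\ell(p_y)}-\frac{p_{\bar y}}{\ell(p_{\bar y})}\in H,\qquad g_y(x)=\operatorname{sgn}\omega(p_x,u_y).$$
Suppose $s$ orders both $\{x,y\}$ and $\{x,\bar y\}$ correctly. Then $b\,\omega(p_x,p_y)>0$ and $b\,\omega(p_x,p_{\bar y})<0$, so $b\,g_y(x)=1$. In all cases, the number of errors on these two pairs is thus at least $(1-b\,g_y(x))/2$. Hence
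$$\operatorname{err}_\mu(s)\ge\tfrac14\,\mathbb E\big[\mathbf 1[y\text{ covered}]\,(1-b\,g_y(x))\big].\tag{9}$$

**Step 4: Counting parameters.** If $u_y=0$, then $g_y=0$. Scale every other $u_y$ to the unit sphere of $H$, which does not change $g_y$. Choose orthonormal coordinates on $H$ whose last basis vector is none of these finitely many points. Each of them then has the form
$$\frac{(2\theta,\ |\theta|^2-1)}{1+|\theta|^2},\qquad\theta\in\mathbb R^{2k}.\tag{10}$$
Clearing the positive denominator shows that the corresponding $g_y$ all belong to one $2k$-parameter family on $X$.

Lemma 4.5 and (9) give $\operatorname{err}_\mu(s)\ge(\gamma-\varepsilon)/4$. Combining this with (8),
$$\operatorname{err}_\mu(s)+\tfrac12\operatorname{err}^*_\nu(s)\ge\frac{\gamma-\varepsilon}4+\frac{1-\gamma}4\ge\frac14-\varepsilon .$$
Finally, $|C|=|X|+2|Y|=(2d/\varepsilon)^{O(d^2)}$. ∎

### B.5 Proof of Theorem 4.6

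**The price of dominance.** Averaging over the models in Theorem 4.2 gives $\mathsf P(1)\le1/3$, and $\mathsf P(d)\le1/4$ for $d\ge2$. For $d\ge2$, Theorem 4.4 gives the matching lower bound, since dominance implies $\operatorname{err}^*_\nu(s)=0$.

For $d=1$, take the uniform distribution on the edges of a three-cycle. It is realized by three equally spaced unit vectors. By Proposition 4.1, a model with a dominant response has the signs of a scalar reward, so it errs on at least one edge.

**Weighted upper bound.** Theorem 4.2 supplies a model with total error at most $(1-w)/4$.

Alternatively, keep an exact representation of $\mu$ with nonzero vectors. Choose $e$ with $\omega(e,p_y)\ne0$ for all $y\in C$. One of the choices $p_{A^*}=\pm e$ has $\operatorname{err}^*_\nu\le1/2$, and hence total error at most $w/2$.

**Weighted lower bound.** Put $m=\min\{w/2,(1-w)/4\}$. On the instance of Theorem 4.4, every GPM with $d$ planes satisfies
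$$(1-w)\operatorname{err}_\mu(s)+w\operatorname{err}^*_\nu(s)\ge4m\Big(\operatorname{err}_\mu(s)+\tfrac12\operatorname{err}^*_\nu(s)\Big)\ge m(1-4\varepsilon).$$
Let $\varepsilon\to0$.

**HRC.** We use the reward offset of Huang et al. Represent $\mu$ by unit vectors with $W=J$, and give every response in $C$ reward $0$. Give $A^*$ any unit vector and reward $2$. Since $|\omega(v,v')|\le1$ for unit vectors, this model makes no error. ∎

### B.6 Proof of Theorem 5.1

**Unnormalized models.** By Proposition 4.1, the supremum equals $\mathsf P(d+1)=1/4$. The size bound comes from Theorem 4.4.

**Normalized models.** Taking $W=0$ gives any linear order. An order or its reverse has error at most $1/2$.

For the lower bound, apply Lemma 4.5 with $k=d$, and orient its random pair by $h$. The resulting distribution $\mu$ is $(d+1)$-realizable by (1).

Let $s$ be any normalized HRC model with $d$ planes, with parameters $\tilde r,\tilde v,W$. For fixed $y$, its predictions are
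$$x\mapsto\operatorname{sgn}\big(\tilde r_x-\tilde r_y+\tilde v_x^\top W\tilde v_y\big),\qquad(\tilde r_y,\tilde v_y)\in\mathbb R\times S^{2d-1}.$$
Parametrize $S^{2d-1}$ as in (10), now with $\theta\in\mathbb R^{2d-1}$ and with a pole distinct from every $\tilde v_y$. Multiplying by $1+|\theta|^2$ gives polynomials of degree at most three in the $2d$ variables $(\tilde r_y,\theta)$. All these functions therefore belong to one $2d$-parameter family. By Lemma 4.5,
$$\operatorname{err}_\mu(s)\ge\tfrac12\big(1-\mathbb E[\,b\operatorname{sgn}s(x,y)\,]\big)\ge\tfrac12(1-\varepsilon).$$
The instance has $|X|+|Y|=(2d/\varepsilon)^{O(d^2)}$ responses. ∎
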